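# On the Rate of Convergence of a Levenberg-Marquardt Method for Semismooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita and Fukushima proved that the Levenberg-Marquardt method (LMM) for $F(x)=0$, $F:R^n\to R^m$, converges quadratically under a local error bound when $F$ has a Lipschitz continuous Jacobian. We keep the error bound and assume only that $F$ is locally Lipschitz and strongly semismooth at each solution, with no uniformity. An LMM that accumulates its earlier linearizations then converges locally to a solution, $2n$-step quadratically and with R-order at least $2^{1/n}$. No deterministic method that evaluates $F$ and its generalized Jacobian at one point per iteration has a higher order on this class. If the nonsmoothness at the limit is confined to $s$ directions, the convergence is $(2s+1)$-step quadratic, so $s=0$ gives the classical rate. The method has a safeguard step, which is executed only finitely often. In general this step is a search whose cost may be exponential in $n$. For monotone Lipschitz complementarity problems, extragradient steps suffice and the convergence is global.

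## 1 Introduction

This paper is concerned with the equation

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^m$ is locally Lipschitz continuous. Its solution set $X^*$ is assumed to be nonempty, and the solutions need not be isolated. We write $N(x,b)$ for the closed Euclidean ball with center $x$ and radius $b$.

Yamashita and Fukushima [21, Theorem 2.1] showed that the Levenberg-Marquardt method (LMM) with parameter $\|F(x^k)\|^2$ converges quadratically near $x^*\in X^*$ under two conditions. The first is the local error bound

$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|\qquad\forall x\in N(x^*,b), \tag{2}$$

and the second is the smoothness condition

$$\|F(x)-F(y)-F'(y)(x-y)\|\le c_1\|x-y\|^2\qquad\forall x,y\in N(x^*,b). \tag{3}$$

Their theorem has been extended to other parameters [8, 9] and to Hölder versions of both conditions [1]. Condition (3) is restrictive: together with (2), it forces $X^*$ to be a manifold near $x^*$ [2]. For regular isolated solutions, Qi and Sun [16] showed that Newton's method needs only semismoothness. We use this notion in the following form.

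**Definition 1.1** *Let $\mathcal J(y)$, $y\in R^n$, be nonempty sets of $m\times n$ matrices, uniformly bounded for $y$ in bounded sets, and let $p\in(1,2]$. We call $F$ semismooth with exponent $p$ at $\hat x\in X^*$ if there is a constant $C$ such that*

$$\|F(y)+J(\hat x-y)\|\le C\|y-\hat x\|^p \tag{4}$$

*for all $y$ in some neighborhood of $\hat x$ and all $J\in\mathcal J(y)$.*

A strongly semismooth mapping has this property with $p=2$ and with Clarke's generalized Jacobian [5] as $\mathcal J$. Both the constant and the neighborhood may depend on $\hat x$.

The results known to us for nonsmooth equations with nonisolated solutions require more than (2) and (4). The LP-Newton method [7] requires that a small linearized residual imply a small true residual, uniformly near $x^*$. For piecewise smooth systems, its assumptions are verified through error bounds for the individual pieces [10]. Themelis and Patrinos [19] treat nonexpansive fixed point problems under a differentiability assumption at the limit. The closest work is that of Charisopoulos and Davis [4], who obtain superlinear convergence by collecting up to $n$ linearizations per step. They assume an estimate of the form (4) with one constant and one neighborhood for all solutions near $x^*$.

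This uniformity is automatic at an isolated solution, but otherwise it fails in simple cases. Let $F(x)=\sqrt{x_1^2+x_2^2}-x_1-x_2$. Then $X^*$ consists of two half-axes, (2) holds, and $F$ is strongly semismooth. For $y=(\tau,\tau)$, $\tau>0$, and the nearest solution $\hat x=(\tau,0)$, the left side of (4) equals $(1-1/\sqrt2)\|y-\hat x\|$.

Our purpose is to show that (2) and (4) alone suffice. We give an LMM with memory which, after finitely many iterations, needs one value of $F$, one element of $\mathcal J$ and one linear system per iteration. It converges to a solution $\hat x$ and eventually satisfies

$$\|x^{k+q}-\hat x\|\le C\|x^k-\hat x\|^p,\qquad q=\min\{2n,\,2s+1\},$$

where $s$ is the number of directions in which $F$ is nonsmooth at $\hat x$. Under (3) we have $p=2$ and $q=1$. The result is asymptotic, and its constants depend on the generated sequence. The method calls a safeguard finitely many times. We do not bound the number of calls, and without further structure each call may be expensive.

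Several ingredients are borrowed. Combining a bundle of linearizations with a fallback method is the idea of [4], and a safeguarded analysis based on the limit point appears in [19]. Our subproblem is a least squares recursion with forgetting, as in [3], and we estimate its solution by the comparison argument of [21]. Determinant arguments like that of Lemma 2.4 are familiar in regression [14]. A $2n$-step quadratic rate is known for Broyden's method on smooth nonsingular systems [12].

Section 2 proves the local result. Section 3 shows that the R-order $p^{1/n}$ cannot be improved. Section 4 gives a condition for global convergence, and Section 5 treats complementarity problems without a nondegeneracy assumption.

## 2 The Rate of Convergence of LMM with Memory

We fix $p\in(1,2]$ and make the following assumption.

**Assumption 2.1** *There are $x^*\in X^*$ and $b,c>0$ such that*

(a) *$F$ is semismooth with exponent $p$ at every point of $X^*\cap N(x^*,b/2)$;*

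(b) *the error bound (2) holds.*

Let $L>0$ be a Lipschitz constant of $F$ on $N(x^*,2b)$. A *safeguard* is a procedure that, given $x\notin X^*$, returns a point $S(x)$ with

$$\|F(S(x))\|\le\tfrac14\|F(x)\|,\qquad \|S(x)-x\|\le\kappa\|F(x)\|. \tag{5}$$

The constant $\kappa$ need not be known. Under (2) and (3), one ordinary LMM step is a safeguard near $x^*$ [21, Lemmas 2.1 and 2.2]. Another inexpensive choice is given in Section 4. The error bound alone always provides a safeguard.

**Lemma 2.1** *Suppose that Assumption 2.1 (b) holds, and let $\{v_j\}$ be a dense sequence in $R^n$. Let $S(x)$ be the first of the points $x+\|F(x)\|v_j$ that satisfies the first inequality in (5). Then there is a $\kappa$ such that (5) holds for all $x\in N(x^*,b/2)\setminus X^*$.*

**Proof.** Choose $j_0$ so that every point of $N(0,1/c)$ lies within $1/(4L)$ of one of $v_1,\dots,v_{j_0}$. Let $\rho=\|F(x)\|\le Lb/2$, and let $\bar x\in N(x^*,b)$ be a solution nearest to $x$. By (2), $(\bar x-x)/\rho\in N(0,1/c)$. Hence $\|x+\rho v_j-\bar x\|\le\rho/(4L)\le b/8$ for some $j\le j_0$, and so $\|F(x+\rho v_j)\|\le\rho/4$. We may take $\kappa=\max_{j\le j_0}\|v_j\|$. □

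The method generates iterates $x^k$, evaluation points $y^k$, matrices $J_k\in\mathcal J(y^k)$ and integers $t_k\ge1$. Put

$$\rho_k:=\|F(x^k)\|,\qquad \ell_k(y):=F(y^k)+J_k(y-y^k),\qquad \mu_k:=t_k^4\rho_k^{2p-2},$$

and define the strictly convex quadratic function

$$\theta^k(d):=\sum_{i=0}^k2^{i-k}\Big(\frac{\rho_k}{\rho_i}\Big)^{2p}\|\ell_i(x^k+d)\|^2+\mu_k\|d\|^2. \tag{6}$$

**LMM with memory**

**Step 0:** Choose $x^0$. Set $y^0:=x^0$, $t_0:=1$ and $k:=0$.

**Step 1:** If $\rho_k=0$, stop. Otherwise choose $J_k\in\mathcal J(y^k)$ and compute the minimizer $d^k$ of $\theta^k$.

**Step 2:** If $\|d^k\|>t_k\rho_k$, or if the preceding $n+1$ iterations were all null steps, go to Step 4.

**Step 3:** Set $y^{k+1}:=x^k+d^k$ and $t_{k+1}:=t_k$. If $\|F(y^{k+1})\|\le\rho_k/4$, set $x^{k+1}:=y^{k+1}$. Otherwise set $x^{k+1}:=x^k$ (a *null step*). Increase $k$ by one and go to Step 1.

**Step 4:** Set $x^{k+1}:=y^{k+1}:=S(x^k)$ and $t_{k+1}:=t_k+1$. Increase $k$ by one and go to Step 1.

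For $p=2$ and $k=0$, (6) is the subproblem of [21]. The old linearizations need not be stored. Indeed, $d^k$ solves $(H_k+\mu_kI)d=-(H_kx^k+h_k)$, where

$$H_k=\omega_kH_{k-1}+J_k^TJ_k,\qquad h_k=\omega_kh_{k-1}+J_k^T(F(y^k)-J_ky^k),$$

with $\omega_0=0$ and $\omega_k=\frac12(\rho_k/\rho_{k-1})^{2p}$ for $k\ge1$.

We assume from now on that the method does not stop.

**Lemma 2.2** *Suppose that (5) holds, with one constant $\kappa$, at every execution of Step 4. Then $\{x^k\}$ and $\{y^k\}$ converge to a point $\hat x\in X^*$, and*

$$\|x^k-\hat x\|\le\sum_{l\ge k}\|x^{l+1}-x^l\|\le2(t_k+\kappa)\rho_k,\qquad \|y^k-x^k\|\le t_k\rho_k, \tag{7}$$

$$t_k\le1+\log_4(\rho_0/\rho_k). \tag{8}$$

**Proof.** Call an iteration a *move* if it is not a null step. Any $n+2$ consecutive iterations contain a move, and each move divides the residual by at least $4$. Thus $\{\rho_k\}$ is nonincreasing and tends to $0$. Since $t_k$ increases only at moves, and then by at most one, (8) follows.

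Number the moves from iteration $k$ onward by $i=0,1,\dots$. The $i$th has length at most $(t_k+i+\kappa)4^{-i}\rho_k$. These bounds sum to

$$\big(\tfrac43(t_k+\kappa)+\tfrac49\big)\rho_k\le2(t_k+\kappa)\rho_k.$$

Hence $\{x^k\}$ converges, and its limit is a solution. If $y^k\ne x^k$, then iteration $k-1$ was a null step, so $\|y^k-x^k\|\le t_{k-1}\rho_{k-1}=t_k\rho_k$. This tends to $0$ by (8). □

In Lemmas 2.3, 2.5 and 2.6, we assume that the hypothesis of Lemma 2.2 holds and that $F$ is semismooth with exponent $p$ at the limit $\hat x$. The letter $C$ denotes constants that may depend on the generated sequence but not on any running index.

By (7), we have $\|y^i-\hat x\|\le Ct_i\rho_i$. Hence (4) gives

$$\|\ell_i(\hat x)\|\le Ct_i^2\rho_i^p \tag{9}$$

for all large $i$. After enlarging $C$, this holds for all $i$.

**Lemma 2.3** *For all $0\le i\le k$,*

$$\|d^k\|^2\le\|x^k-\hat x\|^2+C\rho_k^2, \tag{10}$$

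$$\|J_i(x^k+d^k-\hat x)\|\le C2^{k-i}t_k^3\rho_i^p. \tag{11}$$

**Proof.** By (9) and the minimality of $d^k$,

$$\theta^k(d^k)\le\theta^k(\hat x-x^k)\le Ct_k^4\rho_k^{2p}+\mu_k\|x^k-\hat x\|^2=\mu_k\big(C\rho_k^2+\|x^k-\hat x\|^2\big).$$

Since $\mu_k\|d^k\|^2\le\theta^k(d^k)$, we obtain (10). By (7), we also have $\theta^k(d^k)\le Ct_k^6\rho_k^{2p}$. The $i$th term of (6) then gives $\|\ell_i(x^k+d^k)\|\le C2^{k-i}t_k^3\rho_i^p$. Now (11) follows from (9) and the identity $J_i(x^k+d^k-\hat x)=\ell_i(x^k+d^k)-\ell_i(\hat x)$. □

Inequality (11) says that the error of a new trial point is almost annihilated by the earlier Jacobians. The next lemma limits how often such an error can still produce a large residual.

**Lemma 2.4** *Let $g_j,e_j$ $(j=1,\dots,T)$ be vectors in a Euclidean space of dimension $s\le T$. Let $\delta\ge\varepsilon_1\ge\dots\ge\varepsilon_T>0$ and $\Lambda\ge1$. Suppose that $\|g_j\|\le\Lambda$ and $\|e_j\|\le\Lambda\delta$ for all $j$, and that $|\langle g_i,e_j\rangle|\le\Lambda\varepsilon_i$ for $i<j$. Then*

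$$\prod_{j=1}^T\Big(1+\frac{|\langle g_j,e_j\rangle|}{\varepsilon_j}\Big)\le(8T\Lambda^4)^{T/2}\prod_{j=T-s+1}^T\frac{\delta}{\varepsilon_j}.$$

**Proof.** The case $s=0$ is trivial. Otherwise let $W_j:=\delta^{-2}I+\sum_{i\le j}\varepsilon_i^{-2}g_ig_i^T$. Then $\langle e_j,W_{j-1}e_j\rangle\le T\Lambda^2$. The rank-one determinant formula and the Cauchy-Schwarz inequality give

$$\frac{\det W_j}{\det W_{j-1}}=1+\frac{\langle g_j,W_{j-1}^{-1}g_j\rangle}{\varepsilon_j^2}\ge1+\frac{\langle g_j,e_j\rangle^2}{T\Lambda^2\varepsilon_j^2}\ge\frac1{2T\Lambda^2}\Big(1+\frac{|\langle g_j,e_j\rangle|}{\varepsilon_j}\Big)^2.$$

On the other hand, $W_T=ZZ^T$, where $Z$ has $s$ columns of norm $1/\delta$ together with the columns $g_j/\varepsilon_j$. By Hadamard's inequality, each $s\times s$ minor of $Z$ is at most $\Lambda^s\prod_{j>T-s}\varepsilon_j^{-1}$ in absolute value. There are at most $2^{T+s}\le4^T$ such minors, so the Cauchy-Binet formula yields

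$$\det W_T\le(4\Lambda^2)^T\prod_{j>T-s}\varepsilon_j^{-2}.$$

Multiplying the lower bounds and using $\det W_0=\delta^{-2s}$ proves the lemma. □

We now define the number of nonsmooth directions. Let $s=s(\hat x)$ be the least dimension of a subspace $V\subseteq R^n$ such that, for some constant $C$,

$$\|(J-J')u\|\le C\big(\|y-\hat x\|+\|y'-\hat x\|\big)^{p-1}\|u\| \tag{12}$$

for all $u\perp V$, all $y,y'$ near $\hat x$, and all $J\in\mathcal J(y)$, $J'\in\mathcal J(y')$. This imposes no assumption, since $V=R^n$ always qualifies. The method does not use $s$.

If (3) holds, $\mathcal J=\{F'\}$ and $p=2$, then $s=0$ at every solution in $N(x^*,b/2)$. To see this, let $R(x,y)$ be the vector inside the norm in (3). Then

$$(F'(x)-F'(y))v=R(x+v,y)-R(x,y)-R(x+v,x),$$

and taking $\|v\|=\|x-y\|$ shows that $F'$ is Lipschitz continuous near $\hat x$.

Put $a_k:=\log(1/\rho_k)$. This sequence is nondecreasing and tends to infinity.

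**Lemma 2.5** *There are $k_0$ and $C$ with the following property. Suppose that $k\ge k_0$ and that Step 4 is not executed in iterations $k,\dots,k+T-1$. Put $E:=CT(T+\log t_k)$. If $T\ge n$, then*

$$na_k+(p-1)\sum_{j=1}^{T-n}a_{k+j}\le\sum_{j=T-n+1}^Ta_{k+j}+E. \tag{13}$$

*If $T\ge s+1$, then*

$$(s+1)a_k+(p-1)\sum_{j=0}^{T-s-1}a_{k+j}\le\sum_{j=T-s}^Ta_{k+j}+E. \tag{14}$$

**Proof.** Write $t:=t_k=\dots=t_{k+T}$ and

$$e_j:=y^{k+j}-\hat x=x^{k+j-1}+d^{k+j-1}-\hat x\qquad(j=1,\dots,T).$$

By (7) and (11),

$$\|e_j\|\le Ct\rho_{k+j},\qquad\|J_{k+i}e_j\|\le C2^Tt^3\rho_{k+i}^p\quad(0\le i<j). \tag{15}$$

Whether or not $y^{k+j}$ is accepted in Step 3, we have $\|F(y^{k+j})\|\ge\rho_{k+j}/4$. Moreover $J_{k+j}e_j=F(y^{k+j})-\ell_{k+j}(\hat x)$, and $t_i^2\rho_i^{p-1}\to0$ by (8). Thus, for $k_0$ large enough, we have $\rho_k\le1$ and, by (9),

$$\|J_{k+j}e_j\|\ge\rho_{k+j}/8. \tag{16}$$

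We apply Lemma 2.4 twice, with $\delta=\rho_k$ and $\Lambda=C2^Tt^3$ for a sufficiently large $C$. Note that $\{J_i\}$ is bounded.

First take $\varepsilon_j=\rho_{k+j}^p$ and $g_j=J_{k+j}^Tu_j$, where $u_j$ is a unit vector with $\langle u_j,J_{k+j}e_j\rangle=\|J_{k+j}e_j\|$. By (15), the hypotheses of Lemma 2.4 hold in $R^n$. Taking logarithms and using (16), we get

$$(p-1)\sum_{j=1}^Ta_{k+j}\le p\sum_{j=T-n+1}^Ta_{k+j}-na_k+E,$$

which is (13).

Next let $P$ be the orthogonal projection onto $V$, and put

$$D_j:=(J_{k+j}-J_{k+j-1})P,\qquad\varepsilon_j:=\rho_{k+j-1}^p.$$

For $k_0$ large and $1\le i\le j$, it follows from (7), (12) and (15) that

$$\|(J_{k+i}-J_{k+i-1})(I-P)e_j\|\le Ct\rho_{k+i-1}^{p-1}\cdot t\rho_{k+j}\le Ct^2\varepsilon_i.$$

Combining this with (15) and (16) gives

$$\|D_ie_j\|\le\Lambda\varepsilon_i\quad(i<j),\qquad\rho_{k+j}/8\le\|D_je_j\|+\Lambda\varepsilon_j.$$

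In particular, $1+\|D_je_j\|/\varepsilon_j\ge\rho_{k+j}/(8\Lambda\varepsilon_j)$. Choose unit vectors $u_j$ with $\langle u_j,D_je_j\rangle=\|D_je_j\|$. Lemma 2.4, applied in $V$ to the vectors $D_j^Tu_j$ and $Pe_j$, yields

$$\sum_{j=1}^T(pa_{k+j-1}-a_{k+j})\le p\sum_{j=T-s}^{T-1}a_{k+j}-sa_k+E.$$

The left side equals $(p-1)\sum_{j=0}^{T-1}a_{k+j}+a_k-a_{k+T}$, and (14) follows. □

The next lemma is the reason why no uniformity is needed in (4). A safeguard step is short, so executing it places the limit $\hat x$ well inside the radius $t_k\rho_k$. Semismoothness at this single point then shows that the step could not have been triggered.

**Lemma 2.6** *Step 4 is executed only finitely often.*

**Proof.** Suppose the contrary, so that $t_k\to\infty$. If Step 4 is executed in iteration $k$, then (5) and (7) give

$$\|x^k-\hat x\|\le\kappa\rho_k+2(t_k+1+\kappa)\frac{\rho_k}4\le\Big(\frac{t_k}2+2\kappa+1\Big)\rho_k.$$

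For large $k$, (10) now implies $\|d^k\|\le t_k\rho_k$. Hence Step 4 must have been triggered by $n+1$ consecutive null steps. During these steps, the residual and the counter have the constant values $\rho_k$ and $t_k$. Applying (13) to them with $T=n+1$, we obtain

$$(p-1)a_k\le C(1+\log t_k).$$

Since $a_k\to\infty$, and $t_k\le1+(a_k-a_0)/\log4$ by (8), this fails for all large $k$. □

We are ready for the main theorem. Let

$$r:=\frac{b}{2+4L(1+\kappa)}.$$

**Theorem 2.1** *Suppose that Assumption 2.1 holds. Let $S$ be any safeguard satisfying (5) on $N(x^*,b/2)\setminus X^*$, for example that of Lemma 2.1. If $x^0\in N(x^*,r)$, then LMM with memory either stops at a solution or converges to some $\hat x\in X^*\cap N(x^*,b/2)$. In the latter case, the following statements hold with $s=s(\hat x)$.*

(i) *Step 4 is executed only finitely often.*

(ii) *For every integer $q\ge\min\{2n,2s+1\}$, there is a constant $C$ such that*
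$$\|x^{k+q}-\hat x\|\le C\|x^k-\hat x\|^p\quad\text{for all large }k.$$

(iii) *With $\nu=\min\{n,s+1\}$, there is a constant $\gamma>0$ such that*
$$\|x^k-\hat x\|\le\exp(-\gamma p^{k/\nu})\quad\text{for all large }k.$$

**Proof.** Suppose that $x^0,\dots,x^k\in N(x^*,b/2)$. Then the bounds on the moves in the proof of Lemma 2.2 are valid up to iteration $k$, and

$$\|x^{k+1}-x^*\|\le r+2(1+\kappa)\rho_0\le r+2(1+\kappa)Lr=b/2.$$

By induction, all iterates lie in $N(x^*,b/2)$. Lemma 2.2 gives the convergence, and Lemma 2.6 gives (i).

By (i), $\{t_k\}$ is bounded. Hence

$$\rho_k/L\le\|x^k-\hat x\|\le C\rho_k, \tag{17}$$

and (13) and (14) hold for all large $k$ with $E=CT^2$. Taking $T=2n$ in (13) and $T=2s+1$ in (14), and using the monotonicity of $\{a_k\}$, we get

$$a_{k+2n}\ge pa_k-C,\qquad a_{k+2s+1}\ge pa_k-C.$$

Together with (17) and monotonicity, this proves (ii).

For (iii), fix a large $k$ and put $A_l:=\sum_{j=1}^{l\nu}a_{k+j}$, so that $A_0=0$. Either (13) or (14), with $T=l\nu$, gives

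$$A_l\ge pA_{l-1}+\nu a_k-Cl^2\qquad(l\ge1), \tag{18}$$

where $C$ is independent of $k$ and $l$. If $k$ was chosen large enough, then

$$p^{-l}A_l\ge\frac{a_k}p-C\sum_{i=1}^\infty i^2p^{-i}\ge1\qquad(l\ge1).$$

Using (18) once more, we obtain

$$\nu a_{k+(l+1)\nu}\ge A_{l+1}-A_l\ge(p-1)p^l-C(l+1)^2.$$

By monotonicity, $\liminf_{j\to\infty}p^{-j/\nu}a_j>0$. In view of (17), this proves (iii). □

Under the assumptions (2) and (3) of [21], we have $p=2$ and $s=0$, and (ii) states that $\{x^k\}$ converges Q-quadratically.

## 3 Optimality of the Rate

Theorem 2.1 guarantees the R-order $p^{1/n}$. In this section we show that the dependence on $n$ belongs to the problem class. We consider deterministic methods that start at $y^0=0$ and choose each $y^k$ as an arbitrary function of the values $F(y^i)$ and the Clarke generalized Jacobians $\partial F(y^i)$, $i<k$. The proof uses a resisting oracle in the sense of [15].

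**Theorem 3.1** *Let $n\ge1$, $p\in(1,2]$ and $\delta>0$. There is a constant $C$ with the following property. For every such method, there is a Lipschitz function $F:R^n\to R$ with a unique zero $z$, $\|z\|\le\delta$, which satisfies Assumption 2.1 with $x^*=z$, $\mathcal J=\partial F$, $c=3/(4\sqrt n)$ and any $b$, and for which*

$$\|y^k-z\|\ge\exp(-Cp^{k/n})\qquad\text{for all }k.$$

**Proof.** Let $\chi:R\to[0,1]$ be a smooth even function that equals $1$ on $[-1/2,1/2]$, is positive on $(-1,1)$, and vanishes elsewhere. Put $M:=\max|\chi'|\ge1$. Choose $w_0>0$ with $w_0^{p-1}\le1/(4M)$ and $\sqrt n\,w_0\le\delta$, and let $w_{l+1}:=w_l^p/4$.

We first describe a family of functions. For $i=1,\dots,n$, start from $h_i^0(u)=u$ and $z_i^0=0$, and define

$$h_i^{l+1}(u):=h_i^l(u)-\sigma_i^l\,\chi\Big(\frac{u-z_i^l}{w_l}\Big),\qquad z_i^{l+1}:=z_i^l+\sigma_i^l,$$

where $w_l^p/2\le|\sigma_i^l|\le w_l^p$. Let $I_i^l:=[z_i^l-w_l,z_i^l+w_l]$. All points of $I_i^{l+1}$ lie within $5w_l/16$ of $z_i^l$. By induction, $h_i^l(u)=u-z_i^l$ on $I_i^l$.

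The $l$th modification changes the derivative by at most $Mw_l^{p-1}\le1/4$, and only where $w_l/2<|u-z_i^l|<w_l$. These regions are disjoint for different $l$, and the $l$th has distance at least $3w_l/16$ from $z_i:=\lim_lz_i^l$. Therefore $h_i^l$ converges to a $C^1$ function $h_i$ with

$$h_i(z_i)=0,\qquad|h_i'(u)-1|\le\min\{1/4,\;C|u-z_i|^{p-1}\}. \tag{19}$$

Outside the interior of $I_i^l$, the functions $h_i$ and $h_i^l$ have the same values and derivatives. By monotonicity, $|h_i|\le w_l$ on $I_i^l$ and $|h_i|\ge w_l$ elsewhere.

Let $F(x):=\max_i|h_i(x_i)|$. By (19), $F$ is Lipschitz and $F(x)\ge\frac34\max_i|x_i-z_i|$. For $y\ne z$, the set $\partial F(y)$ is the convex hull of the gradients of the active functions $|h_i(y_i)|$. Since (19) gives $h_i(u)-h_i'(u)(u-z_i)=O(|u-z_i|^p)$, Assumption 2.1 holds.

We now choose the numbers $\sigma_i^l$ while the method runs, one for each evaluation. Let $y=y^{ln+j}$ with $0\le j<n$. At this time all numbers of the earlier levels, and $j$ numbers of level $l$, have been fixed. Put

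$$\tau:=\Big(1-\frac j{2n}\Big)w_l^p,\qquad r_i:=|y_i-z_i^l|,\qquad g(u):=u+\tau\chi(u/w_l).$$

The function $g$ is increasing, with $g(0)=\tau>2w_{l+1}$ and $g(w_l)=w_l$. Among the indices not yet fixed at level $l$, take an $i$ with the largest $r_i$. Set $\sigma_i^l=\pm\tau$, with the sign opposite to that of $y_i-z_i^l$ (either sign if $r_i=0$). Then $|y_i-z_i^{l+1}|=r_i+\tau>2w_{l+1}$. Whatever the later choices are, it follows that

$$|y_i-z_i|\ge w_{l+1},\qquad F(y)\ge|h_i(y_i)|\ge\min\{g(r_i),w_l\}>w_{l+1}. \tag{20}$$

We claim that $F(y)$ and $\partial F(y)$ do not depend on the later choices. It suffices to show that, for each index $i'$, either $h_{i'}(y_{i'})$ and $h_{i'}'(y_{i'})$ are already determined, or $i'$ is inactive for all later choices.

- Suppose that $\sigma_{i'}^l$ is fixed. If $y_{i'}\notin I_{i'}^{l+1}$, the two values are determined. Otherwise $|h_{i'}(y_{i'})|\le w_{l+1}<F(y)$.
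- Suppose that $\sigma_{i'}^l$ is not fixed. If $r_{i'}\ge w_l$, the two values are determined. Otherwise, since the later choice will satisfy $|\sigma_{i'}^l|<\tau$,
$$|h_{i'}^{l+1}(y_{i'})|<g(r_{i'})\le\min\{g(r_i),w_l\}\le F(y).$$
Hence $|h_{i'}(y_{i'})|\le\max\{w_{l+1},|h_{i'}^{l+1}(y_{i'})|\}<F(y)$.

This proves the claim, so the process defines a single function $F$ consistent with all the answers given to the method. By (20), $\|y^k-z\|\ge w_{\lfloor k/n\rfloor+1}$. The theorem follows from

$$\log\frac1{w_l}\le p^l\Big(\log\frac1{w_0}+\frac{\log4}{p-1}\Big).\qquad\square$$

The construction can also be applied to the first $s\ge1$ variables only. It then shows that no such method has R-order greater than $p^{1/s}$ on the problems with at most $s$ nonsmooth directions. Thus, for $1\le s<n$, the number $\nu$ in Theorem 2.1 exceeds the best possible value by at most one.

The safeguard cannot simply be removed either. Consider

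$$F(u,v)=u-\sum_{j\ge1}(u-4^{-j})\,\chi\big(4(4^ju-1)\big)\,\chi\big(4(2^jv-1)\big).$$

The terms of the sum have disjoint supports, $X^*=\{u=0\}$, and $|F|\ge\frac45|u|$. On the $j$th support we have $\partial_uF=O(1)$ and $\partial_vF=O(2^{-j})$, so $F(y)-F'(y)y=O(4^{-j})=O(\|y\|^2)$. Off the supports, $F=u$. Hence Assumption 2.1 holds at the origin with $p=2$. However, $F$ is a nonzero constant near each point $(4^{-j},2^{-j})$, and LMM steps started there never move.

## 4 Global Convergence

In many problems the search of Lemma 2.1 can be replaced by a first-order method, which also makes the convergence global.

**Assumption 4.1** *There are a mapping $\Phi:R^n\to R^n$ and a constant $\beta>0$ such that*

$$\|\Phi(x)-z\|^2\le\|x-z\|^2-\beta\|F(x)\|^2\qquad\forall x\in R^n,\ z\in X^*. \tag{21}$$

For example, if $I-F$ is nonexpansive, then (21) holds with $\Phi=I-F/2$ and $\beta=1/4$.

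Let $S(x)$ be the first of the points $\Phi(x),\Phi(\Phi(x)),\dots$ whose residual is at most $\|F(x)\|/4$. Summing (21) with a solution $z$ nearest to $x$ shows that this takes at most

$$\frac{16\,\mathrm{dist}(x,X^*)^2}{\beta\|F(x)\|^2}$$

applications of $\Phi$. Where (2) holds, this number is at most $16/(\beta c^2)$.

**Theorem 4.1** *Suppose that Assumption 4.1 holds and that this safeguard is used. Then, for every $x^0\in R^n$, LMM with memory either stops at a solution or converges to a solution $\hat x$. In the latter case, if a local error bound holds near $\hat x$ and $F$ is semismooth with exponent $p$ at $\hat x$, then statements (i)–(iii) of Theorem 2.1 hold.*

**Proof.** As in Lemma 2.2, $\rho_k\to0$, and the moves made in Step 3 have total length at most $\sum_{i\ge0}(1+i)4^{-i}\rho_0$. By (21), Step 4 does not increase the distance to any $z\in X^*$. Hence $\{\|x^k-z\|\}$ converges for every $z\in X^*$. In particular, $\{x^k\}$ has an accumulation point $\hat x$, which is a solution. Taking $z=\hat x$ gives $x^k\to\hat x$.

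By (21), we also have $\|S(x)-x\|\le2\,\mathrm{dist}(x,X^*)$. Under the error bound, (5) therefore holds with $\kappa=2/c$ at all but finitely many executions of Step 4, and with a larger $\kappa$ at all of them. The proof of (i)–(iii) used only this fact, local Lipschitz continuity, and semismoothness at $\hat x$. □

## 5 Application to the Complementarity Problem

Let $G:R^n\to R^n$ have a locally Lipschitz Jacobian, and consider the problem

$$x\ge0,\qquad G(x)\ge0,\qquad x^TG(x)=0.$$

It is equivalent to (1) with $F_i(x)=\psi(x_i,G_i(x))$, where $\psi(u,v)$ is either $\min\{u,v\}$ or the Fischer-Burmeister function $\sqrt{u^2+v^2}-u-v$. Let $\mathbf e_i$ be the $i$th unit vector, and let $\mathcal J(x)$ consist of the matrices with rows

$$\xi_i\mathbf e_i^T+\zeta_iG_i'(x),\qquad(\xi_i,\zeta_i)\in\partial\psi(x_i,G_i(x)).$$

For a solution $\hat x$, let $D(\hat x):=\{i\mid\hat x_i=G_i(\hat x)=0\}$ be the set of degenerate indices. In this section $p=2$.

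**Theorem 5.1** *Suppose that (2) holds at a solution $x^*$, which is always true when $G$ is affine. Let the safeguard and $x^0$ be as in Theorem 2.1. Then LMM with memory either stops at a solution or converges $q$-step quadratically to a solution $\hat x$. Here $q=2|D(\hat x)|+1$ for the minimum function, and $q=4|D(\hat x)|+1$ for the Fischer-Burmeister function.*

**Proof.** Let $\hat x\in X^*$. For $i\notin D(\hat x)$, the function $F_i$ has a Lipschitz gradient near $\hat x$, so the $i$th rows satisfy (4) and (12). For $i\in D(\hat x)$, we use the identity $\psi(u,v)=\xi u+\zeta v$, valid for all $(\xi,\zeta)\in\partial\psi(u,v)$. It gives

$$\big(F(y)+J(\hat x-y)\big)_i=\zeta_i\big(G_i(y)+G_i'(y)(\hat x-y)\big)=O(\|y-\hat x\|^2).$$

Thus Assumption 2.1 (a) holds.

If $u$ is orthogonal to $\mathbf e_i$ and $\nabla G_i(\hat x)$, then $(Ju)_i=O(\|y-\hat x\|\,\|u\|)$. Hence $s\le2|D(\hat x)|$. For the minimum function we have $\xi_i+\zeta_i=1$, so $(Ju)_i=u_i+O(\|y-\hat x\|\,\|u\|)$ whenever $u\perp\mathbf e_i-\nabla G_i(\hat x)$. Hence $s\le|D(\hat x)|$ in that case. The rates now follow from Theorem 2.1.

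If $G$ is affine, the minimum residual is piecewise affine, and such mappings satisfy (2) at every zero [17]. The bound carries over to the Fischer-Burmeister function, whose absolute value is at least $(2-\sqrt2)|\min\{u,v\}|$ [20]. □

Next let $K$ be the nonnegative orthant or the cone of positive semidefinite matrices, in a Euclidean space of dimension $n$, and let $\Pi$ be the projection onto $K$. The problem

$$x\in K,\qquad G(x)\in K,\qquad\langle x,G(x)\rangle=0$$

is equivalent to (1) with $F(x)=x-\Pi(x-G(x))$. We take

$$\mathcal J(x)=\{I-W(I-G'(x))\mid W\in\partial\Pi(x-G(x))\},$$

and build the safeguard of Section 4 from the extragradient step [13]

$$\Phi(x)=\Pi\big(x-G(\Pi(x-G(x)))\big).$$

**Theorem 5.2** *Suppose that $X^*\neq\emptyset$ and that $G$ is monotone and Lipschitz continuous, with a locally Lipschitz Jacobian. Let $G$ be scaled so that its Lipschitz constant is $\lambda<1$. Then, from every starting point, LMM with memory either stops at a solution or converges to one. If a local error bound holds near the limit, then the safeguard is used only finitely often and the convergence is $2n$-step quadratic.*

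**Proof.** We recall the standard extragradient estimate. Let $z\in X^*$, $u=\Pi(x-G(x))$ and $v=\Phi(x)$. The projection inequality and $\langle G(u),u-z\rangle\ge0$ give

$$\begin{aligned}\|v-z\|^2&\le\|x-z\|^2-\|x-v\|^2+2\langle G(u),u-v\rangle\\&=\|x-z\|^2-\|x-u\|^2-\|u-v\|^2+2\langle x-G(u)-u,v-u\rangle.\end{aligned}$$

Since $\langle x-G(x)-u,v-u\rangle\le0$, the last term is at most $2\lambda\|x-u\|\,\|v-u\|$. Thus (21) holds with $\beta=1-\lambda^2$.

The projection $\Pi$ is strongly semismooth (see [18] for the semidefinite cone). In particular, for each fixed $\hat w$,

$$\Pi(w)+W(\hat w-w)-\Pi(\hat w)=O(\|w-\hat w\|^2),\qquad W\in\partial\Pi(w).$$

For a solution $\hat x$, take $w=y-G(y)$ and $\hat w=\hat x-G(\hat x)$. Then $\Pi(\hat w)=\hat x$ and $\hat w-w=(I-G'(y))(\hat x-y)+O(\|y-\hat x\|^2)$. This gives (4) with $p=2$, and Theorem 4.1 applies. □

The quadratic rate in [21, Theorem 4.1] requires $D(\hat x)=\emptyset$. Theorem 5.1 has the same rate in that case and also covers every degenerate solution, although it does not include the global statement of [21] for $P_0$ matrices. Methods designed for complementarity problems can attain one-step superlinear rates at degenerate solutions, by identifying active sets [6], by solving more elaborate subproblems [9], or under additional error bounds [10, 11]. For instance, Fischer and Strasdat [11] obtain the R-order $4/3$ for a constrained LMM with the Fischer-Burmeister function under an index error bound. The rates above require only the error bound for $F$ itself, and after finitely many iterations the only subproblem is a linear system.

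## References

[1] Ahookhosh, M., Aragón Artacho, F.J., Fleming, R.M.T., Vuong, P.T.: Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity. Advances in Computational Mathematics 45, 2771–2806 (2019).

[2] Behling, R., Iusem, A.: The effect of calmness on the solution set of systems of nonlinear equations. Mathematical Programming 137, 155–165 (2013).

[3] Bertsekas, D.P.: Incremental least squares methods and the extended Kalman filter. SIAM Journal on Optimization 6, 807–822 (1996).

[4] Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. Mathematics of Operations Research 49, 1678–1709 (2024).

[5] Clarke, F.H.: Optimization and Nonsmooth Analysis. New York: John Wiley & Sons 1983.

[6] Dan, H., Yamashita, N., Fukushima, M.: A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. Mathematics of Operations Research 27, 743–753 (2002).

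[7] Facchinei, F., Fischer, A., Herrich, M.: An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. Mathematical Programming 146, 1–36 (2014).

[8] Fan, J.Y., Yuan, Y.X.: On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. Computing 74, 23–39 (2005).

[9] Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Mathematical Programming 94, 91–124 (2002).

[10] Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Computational Optimization and Applications 63, 425–459 (2016).

[11] Fischer, A., Strasdat, N.: An extended convergence framework applied to complementarity systems with degenerate and nonisolated solutions. Pure and Applied Functional Analysis 8 (2023).

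[12] Gay, D.M.: Some convergence properties of Broyden's method. SIAM Journal on Numerical Analysis 16, 623–630 (1979).

[13] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 12, 747–756 (1976).

[14] Lai, T.L., Wei, C.Z.: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics 10, 154–166 (1982).

[15] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. New York: John Wiley & Sons 1983.

[16] Qi, L., Sun, J.: A nonsmooth version of Newton's method. Mathematical Programming 58, 353–367 (1993).

[17] Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Mathematical Programming Study 14, 206–214 (1981).

[18] Sun, D., Sun, J.: Semismooth matrix-valued functions. Mathematics of Operations Research 27, 150–169 (2002).

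[19] Themelis, A., Patrinos, P.: SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. IEEE Transactions on Automatic Control 64, 4875–4890 (2019).

[20] Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. Journal of Optimization Theory and Applications 89, 17–37 (1996).

[21] Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg-Marquardt method. Computing Supplementum 15, 239–249 (2001).
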